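# Softmax Attention Doubles the Tensor Order of Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large an invariant MLP (invariant graph network) must be to simulate a higher-order Transformer. For order-$k$ data on $n$ nodes and any tensor order $k\le r<2k$, the least product of depth and width with which an order-$r$ network can approximate self-attention is $n^{k-\lfloor r/2\rfloor\pm o(1)}$. From order $2k$ on, constant depth and width suffice. The lower bound is unconditional. It holds for a single head and a scalar output, at every depth, with arbitrary continuous activations and exact real arithmetic. On graphs the cost is $\Theta(n)$ at orders two and three, so networks as strong as the 3-WL test cannot efficiently imitate attention between edges. The same exponent gives the size needed for universality on multisets of hyperedge features. The main tool is a family of almost sharply transitive permutation groups, whose invariant inputs turn a dense higher-order network into a cheap two-party protocol.

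## 1 Introduction

Equivariant linear layers on order-$k$ tensors are a standard basis for learning on graphs and hypergraphs [1]. Kim, Oh and Hong [2] replaced their fixed sums by attention and obtained higher-order Transformers. They proved that these contain the linear layers, found that they perform better, and introduced kernel attention to avoid the $\mathcal O(n^{2k})$ cost. This leaves open what the attention adds. Could a deeper invariant MLP, one of somewhat higher order, or a stack of kernel attention layers compute the same functions at modest width?

The usual measure of expressiveness cannot answer this. Order-$k$ invariant MLPs match the $k$-WL test [3, 4], the same test bounds order-$k$ Transformers (Section 4.1), and raising the order gives a strictly stronger test [5]. By that measure, order $k+1$ already surpasses attention.

Quantitative results mostly concern sets and message passing. Cai et al. [6] simulate attention on $d$-dimensional tokens by a virtual node of width $\mathcal O(n^d)$, and Zhou et al. [7] extend this to order $k$ with width $\mathcal O(n^{kd})$. Zweig and Bruna [8] separate pairwise networks from DeepSets, for analytic activations and one pooling step. Rosenbluth et al. [9] separate attention from virtual nodes when one ReLU network must serve all graph sizes. Topological lower bounds for one pooling step appear in [10, 11], and communication lower bounds at finite precision in [12, 13]. Symmetry constraints are used in [14] to separate node from edge message passing, and in [15] to study networks with inexact sums. Time lower bounds for attention are known under SETH [16].

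We know of no earlier lower bound for simulating attention by a network whose order exceeds that of its input. The difficulty is that such a network has no visible bottleneck. However the nodes are split in two, a constant fraction of its $n^r$ entries straddles the cut.

**Contributions.** Let keys have order $k$ and queries order $l\le k$. For a network of order $r\ge k$, put

$$e=\max\{0,\lceil (k+l-r)/2\rceil\}. \tag{1}$$

First, we prove that beating a constant predictor on one attention head takes depth times width $n^{e-o(1)}$ (Theorem 1). Second, we compute every Transformer layer exactly with constant depth and width $\mathcal O(n^e)$ (Theorem 2). Third, we show that one head is essentially as hard as any continuous function of the multiset of hyperedge features (Theorem 3). The lower bound also applies to kernel attention, triangular attention, and Transformers that omit their most expensive equivalence classes.

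| | $r=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|
| $k=2$ | $n$ | $n$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $k=3$ | – | $n^2$ | $n$ | $n$ | $1$ | $1$ | $1$ |
| $k=4$ | – | – | $n^2$ | $n^2$ | $n$ | $n$ | $1$ |

*Table 1: Depth times width needed at order $r$ to simulate order-$k$ self-attention of fixed feature dimension. Every entry is tight up to a constant factor.*

## 2 Preliminary

We fix $1\le l\le k\le r$ and define $e$ by Eq. (1). Constants in asymptotic notation depend only on $k,l,r$. An order-$a$ tensor $\mathbf X\in\mathbb R^{n^a\times d}$ has an entry $\mathbf X_{\mathbf i}\in\mathbb R^d$ for each tuple $\mathbf i\in[n]^a$. We write $\mathrm b(a)$ for the number of partitions of $[a]$.

**Equivariant linear layers.** We identify a partition $\mu$ of the $a+b$ positions of $(\mathbf i,\mathbf j)$ with the class of index pairs whose equality pattern is exactly $\mu$. Let $\mathbf B^\mu$ be its indicator. By [1], the permutation equivariant affine maps from order $a$ to order $b$ are

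$$L_{a\to b}(\mathbf X)_{\mathbf j}=\sum_\mu\sum_{\mathbf i}\mathbf B^\mu_{\mathbf i,\mathbf j}\mathbf X_{\mathbf i}w_\mu+b_{\mathbf j}, \tag{2}$$

where the bias depends only on the equality pattern of $\mathbf j$.

Let $\mathbf D^\nu$ indicate the pairs that are constant on each block of $\nu$, with different blocks allowed to share a value. Then $\mathbf D^\nu$ is the sum of $\mathbf B^\mu$ over the coarsenings $\mu$ of $\nu$. By Möbius inversion, each $\mathbf B^\mu$ is an integer combination of the $\mathbf D^\nu$, so either family may be used in Eq. (2).

**Higher-order Transformers.** The attention layer of [2] is

$$\mathrm{Attn}_{k\to l}(\mathbf A)_{\mathbf j}=\sum_{h=1}^H\sum_\mu\frac{\sum_{\mathbf i}\mathbf B^\mu_{\mathbf i,\mathbf j}\,\sigma(\mathbf Q^{h,\mu}_{\mathbf j},\mathbf K^{h,\mu}_{\mathbf i})\,\mathbf A_{\mathbf i}w^V_{h,\mu}w^O_{h,\mu}}{\sum_{\mathbf i}\mathbf B^\mu_{\mathbf i,\mathbf j}\,\sigma(\mathbf Q^{h,\mu}_{\mathbf j},\mathbf K^{h,\mu}_{\mathbf i})}, \tag{3}$$

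with $0/0=0$. Queries and keys come from linear layers $L_{k\to l}$ and $L_{k\to k}$. The similarity $\sigma$ is positive and continuous, and softmax is the case $\sigma(Q,K)=\exp\langle Q,K\rangle$. The Transformer layer is $\mathrm{Enc}_{k\to l}=\mathrm{Attn}_{k\to l}+\mathrm{MLP}\circ\mathrm{Attn}_{k\to l}$, where the MLP is two layers $L_{l\to l}$ with a ReLU between them.

**Order-$r$ networks.** An *order-$r$ network of depth $T$* is a composition

$$f=\varphi_T\circ L_T\circ\cdots\circ\varphi_1\circ L_1\circ\varphi_0 .$$

Each $L_t$ is a layer as in Eq. (2) between orders at most $r$. Each *pointwise map* $\varphi_t$ applies one arbitrary continuous function to every entry. The *width* $w$ is the largest number of input or output channels of any $L_t$. All parameters may depend on $n$.

This class contains the invariant MLPs of [1] with any continuous activation. As with the latent dimension of DeepSets [8, 10], computation inside a pointwise map is free.

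## 3 Attention Doubles the Tensor Order

We first state the lower bound. We then construct the symmetric inputs behind it and compare attention with other architectures.

### 3.1 A single head is hard

Divide each input entry into five fields: a query $q\in\mathbb R^p$, a key $\kappa\in\mathbb R^p$, and three scalars $\mathrm{val}$, $\mathrm{ref}$, $\mathrm{flag}$. Thus $d=2p+3$. For $\mathbf j\in[n]^l$, let $\bar{\mathbf j}\in[n]^k$ be $\mathbf j$ padded with copies of its last node. Let $\mu^*$ be the class in which all $k+l$ indices differ, and consider the head

$$\mathrm{Head}(\mathbf A)_{\mathbf j}=\frac{\sum_{\mathbf i:(\mathbf i,\mathbf j)\in\mu^*}\exp(\beta\langle q_{\bar{\mathbf j}},\kappa_{\mathbf i}\rangle)\,\mathrm{val}_{\mathbf i}}{\sum_{\mathbf i:(\mathbf i,\mathbf j)\in\mu^*}\exp(\beta\langle q_{\bar{\mathbf j}},\kappa_{\mathbf i}\rangle)} .$$

In our inputs the flag is $1$ at $\bar{\mathbf j}$ for $\mathbf j$ in a fixed set $J$ of *query hyperedges*, and $0$ elsewhere. The scalar target is the mean retrieval error

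$$F(\mathbf A)=\frac1{|J|}\sum_{\mathbf j\in J}\big|\mathrm{Head}(\mathbf A)_{\mathbf j}-\mathrm{ref}_{\bar{\mathbf j}}\big|\in[0,2].$$

One layer $\mathrm{Enc}_{k\to l}$ with a linear readout computes $F$ on these inputs. The class with $\mathbf i=\bar{\mathbf j}$ has a single key, so it copies $\mathrm{ref}$ and $\mathrm{flag}$. The MLP writes

$$\sum_{\pm}\mathrm{ReLU}\big(\pm(\mathrm{Head}-\mathrm{ref})-2(1-\mathrm{flag})\big) \tag{4}$$

to an unused channel. The readout sums that channel and divides by $|J|$.

**Theorem 1.** *Let $r<k+l$. For all large $n$ there are a number $\Lambda=n^{e-\mathcal O(1/\log\log n)}$, a set $J$, a scale $\beta\le n^{2k+1}$ and a compact set $\mathcal X\subset[-1,1]^{n^k\times7}$ with the following property. Let $f$ be an order-$r$ network of depth $T$ and width $w$.*

*(a) If $f$ has order-$l$ output, then for some $\mathbf A\in\mathcal X$,*
$$\frac1{|J|}\sum_{\mathbf j\in J}|f(\mathbf A)_{\mathbf j}-\mathrm{Head}(\mathbf A)_{\mathbf j}|\ \ge\ 1-\frac{Tw}{\Lambda}-\frac1n .$$

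*(b) If $f$ has scalar output, then for some $\mathbf A\in\mathcal X$,*
$$|f(\mathbf A)-F(\mathbf A)|\ \ge\ 1-\frac{Tw}{\Lambda}-\frac1n .$$

*If $k-e\le3$, then $\Lambda=\Omega(n^e)$. The theorem also holds with $\beta=1$ and $d=\mathcal O(\log n)$ channels in place of $7$.*

The proof is in Appendix A.2. A constant predictor has error at most $1$ in both parts, so a network with $Tw=o(\Lambda)$ is asymptotically no better than a constant. The last variant shows that attention logits of size $\mathcal O(\log n)$ are enough.

### 3.2 Almost sharply transitive groups

We want inputs on which small tuples look alike while larger tuples carry many independent values. A sharply $h$-transitive group would be ideal. It has $\mathcal O(1)$ orbits on $h$-tuples and about $n^{k-h}$ orbits on $k$-tuples. However, by the classification of finite simple groups, the only $4$-transitive groups of large degree are alternating or symmetric. The following substitute exists for every $h$.

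**Proposition 1.** *Fix $h\ge0$. For all large $n$ there are a permutation group $G$ on $[n]$ and a $G$-invariant set $U\subseteq[n]$ such that, with $\delta=\mathcal O(1/\log\log n)$:*

1. *$|U|\ge n^{1-\delta}$;*
2. *$G$ induces at most $|U|^h$ permutations of $U$;*
3. *$G$ has at most $n^\delta$ orbits on $[n]^h$.*

*For $h\le3$ we may take $|U|=\Omega(n)$ and $\mathcal O(1)$ orbits.*

*Proof.* It suffices to construct the group on $U$ and take its product with the symmetric group on $[n]\setminus U$. An orbit on $[n]^h$ is then specified by the positions lying in $U$, an orbit on those positions, and the equality pattern of the others. This multiplies the number of orbits by $\mathcal O(1)$.

For $h=0,1,2,3$, use the trivial group, a cyclic group, $\mathrm{AGL}(1,P)$ and $\mathrm{PGL}(2,P)$ respectively, with $P$ a prime between $n/3$ and $n-1$. These groups are sharply $h$-transitive.

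For $h\ge4$, let $q$ be the largest integer with $q^{q^h}\le n$, and put $s=q^h$. Let $U=[q]^s$ be the set of words of length $s$, and let $S_s$ permute their positions. Then
$$s!\le s^s=q^{hs}=|U|^h .$$
An $h$-tuple of words is an $h\times s$ array, and its orbit is determined by its multiset of columns. There are $q^h=s$ possible columns, so the number of orbits is
$$\binom{2s-1}{s}\le4^s=|U|^{2/\log_2q}.$$
Finally, $\ln n<(q+1)^h\ln(q+1)=(1+\mathcal O(1/q))\ln|U|$. This also gives $\ln\ln n=\mathcal O(\ln q)$, and the three claims follow. ∎

The orbit count here is the familiar count of types from information theory.

### 3.3 Cutting a higher-order network

Split $[n]$ into halves $V_1$ and $V_2$, and put $h_1=k-e$ and $h_2=l-e$. Apply Proposition 1 to $V_i$ with $h=h_i$, obtaining $G_i$ and $U_i$. Let $o_i$ be the number of orbits of $G_i$ on $V_i^{h_i}$, and put $G=G_1\times G_2$. Set

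$$N=\left\lfloor\min\left\{\binom{|U_1|}{k}|U_1|^{-h_1},\ \binom{|U_2|}{l}|U_2|^{-h_2}\right\}\right\rfloor .$$

There are at least $N$ orbits on the $k$-subsets of $U_1$. Group them into $N$ nonempty classes.

Also group the orbits on the $l$-subsets of $U_2$ into $N$ classes, adding each orbit to a currently smallest class. Each orbit contains at most a $1/N$ fraction of these subsets. Hence the fraction $\pi_a$ lying in class $a$ satisfies $\pi_a\le2/N$.

Fix vectors $u_1,\dots,u_N\in[-1,1]^p$, chosen in Appendix A.2. For $x,y\in[-1,1]^N$, define $\mathbf A(x,y)$ as follows.

- If $\mathbf i$ lists a $k$-subset of $U_1$ in class $a$, then $\kappa_{\mathbf i}=u_a$ and $\mathrm{val}_{\mathbf i}=x_a$.
- If $\mathbf j$ lists an $l$-subset of $U_2$ in class $a$, then $\mathbf j\in J$, $q_{\bar{\mathbf j}}=u_a$, $\mathrm{ref}_{\bar{\mathbf j}}=y_a$ and $\mathrm{flag}_{\bar{\mathbf j}}=1$.
- All other fields are zero.

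These $G$-invariant tensors form the set $\mathcal X$.

Call a tuple *key-side* if it has at most $h_2$ distinct nodes of $V_2$. Call it *query-side* if it has at most $h_1$ distinct nodes of $V_1$, and *shared* if it is both. A tuple that is neither has at least $k+l-2e+2>r$ distinct nodes. So **every tuple available to an order-$r$ network belongs to one of the two sides**. Moreover, the shared tuples fall into very few orbits. These two facts create the missing bottleneck.

**Proposition 2.** *Let $r<k+l$ and $C=2\,\mathrm b(2r)\,r^r$. For every order-$r$ network of depth $T$ and width $w$, there is a continuous map*
$$\tau:[-1,1]^N\times[-1,1]^N\to\mathbb R^D,\qquad D\le C\,Tw\,o_1o_2,$$
*with the following property. If $\tau(x,y)=\tau(x',y')$, then the inputs $\mathbf A(x,y)$ and $\mathbf A(x',y)$ produce the same features at every query-side tuple in every layer. This remains true if the pointwise maps may depend on the $G$-orbit of the entry.*

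The proof is in Appendix A.1. The conclusion is the cut-and-paste property of communication protocols [17], with real messages as in [18]. Theorem 1 follows by applying the Borsuk–Ulam theorem to $\tau$, a tool used for single pooling steps in [10, 11].

The last sentence of Proposition 2 extends the lower bound to sparse layers. It also covers any equivariant structural encoding computed from the keys, queries and flags, since these fields are fixed throughout $\mathcal X$.

Continuity can be exchanged for finite precision.

**Proposition 3.** *In the variant of Theorem 1 with $d=\mathcal O(\log n)$, restrict $\mathcal X$ to its inputs with $x,y\in\{\pm1\}^N$, so that all fields lie in $\{0,\pm1\}$. Allow discontinuous pointwise maps, but require $\varphi_0,\dots,\varphi_{T-1}$ to output $b$-bit integers. If an order-$r$ network approximates $F$ within $1/5$ on these inputs, then $Tw(b+\log n)=\Omega(\Lambda)$.*

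The proof is in Appendix A.3.

### 3.4 Comparison to other architectures

Many models are order-$r$ networks, including some that use softmax.

**Property 1.** *Each of the following layers is an order-$r$ network of constant depth.*

1. *A layer that updates $\mathbf j$ using sums over $\mathbf u$ of continuous functions of the features at subtuples of $(\mathbf j,\mathbf u)$, where $(\mathbf j,\mathbf u)$ has length at most $r$. The width is linear in the number of channels of the features and sums.*
2. *A layer $\mathrm{Enc}_{k\to k}$ whose attention uses only classes with at most $r$ blocks. The width is $\mathcal O(Hd)$, where $d$ bounds all its dimensions.*
3. *A Transformer layer between orders at most $r$ with kernel attention $\sigma(Q,K)=\langle\phi(Q),\phi(K)\rangle$, for any continuous $\phi$ with values in $\mathbb R^{d_K}$. The width is $\mathcal O(Hd_Kd)$.*

*Proof.* For item 1, broadcast the features to $(\mathbf j,\mathbf u)$, apply a pointwise map, and sum. Item 2 is the same with one index for each block, since restricting a sum to distinct indices is a linear layer. For item 3, apply a linear layer to $\phi(\mathbf K_{\mathbf i})\otimes(\mathbf A_{\mathbf i}w^V,1)$, then contract with $\phi(\mathbf Q_{\mathbf j})$ and normalize pointwise. This covers both the exact class masks and the decoupled sums of [2]. ∎

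Item 1 includes message passing with virtual nodes and Transformers on node tokens, with $r=2$. With $r=3$ it includes PPGN [3] and triangular attention [19]. Theorem 1 now gives the following.

**Corollary 1.** *To approximate $F$ within $1/2$ on $\mathcal X$, with $l=k$:*

1. *for graphs ($k=2$), each of the models just listed needs depth times width $\Omega(n)$;*
2. *an order-$k$ Transformer that omits only the class $\mu^*$ needs $THd\ge n^{1-o(1)}$;*
3. *a kernel Transformer of order $r<2k$ needs $THd_Kd\ge n^{k-\lfloor r/2\rfloor-o(1)}$.*

Kim et al. [2] suggest keeping only a small subset of the $\mathrm b(2k)$ classes. By item 2, a subset that preserves the model's functions at comparable size must keep the most expensive class. By item 3, order-$k$ kernel attention cannot replace softmax attention at subpolynomial size, for any feature map and any depth.

## 4 Asymptotically Optimal Simulation

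We now show that the exponent of Theorem 1 is attained, and that it also governs universality.

### 4.1 Attention in blocks

**Theorem 2.** *Let $\mathrm{Enc}_{k\to l}$ have $H$ heads and all dimensions at most $d$. On any compact set of inputs, it is computed exactly by an order-$r$ network of depth $\mathcal O(1)$ and width $\mathcal O(Hd^2n^e)$.*

The proof is in Appendix A.4. We pack $e$ indices of the keys and $e$ indices of the queries into channels. A block of keys and a block of queries can then meet at a tuple of length $k+l-2e\le r$. Blocking of this kind is standard for parallel joins [20]. Here it must be done continuously and without node names.

**Corollary 2.** *Order-$r$ networks approximate all order-$k$ Transformers of fixed dimensions, with depth and width bounded independently of $n$, if and only if $r\ge2k$.*

Taking $r=k$ in Theorem 2 shows that order-$k$ Transformers distinguish no more graphs than order-$k$ networks. They therefore have the distinguishing power of order $k$, while their efficient simulation requires order $2k$.

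### 4.2 Universality

Call a continuous function on $[-1,1]^{n^k\times d}$ a *multiset function* if it depends only on the multiset of its $n^k$ entries. Let $S(n)$ be the least number such that every multiset function is a uniform limit of order-$r$ networks with $Tw\le S(n)$.

**Theorem 3.** *Fix $d\ge1$. If $k\le r<2k$, then*
$$n^{k-\lfloor r/2\rfloor-o(1)}\le S(n)\le\mathcal O\big(d^2n^{k-\lfloor r/2\rfloor}\big),$$
*and the $o(1)$ loss is only a constant factor when $r\le7$. If $r\ge2k$, then $S(n)=\mathcal O(d^2)$. Both upper bounds hold at constant depth.*

The proof is in Appendix A.5. This extends the linear latent dimension of DeepSets [10] to every order and depth.

## 5 Discussion

We have determined the trade-off between tensor order and size for simulating higher-order attention. Each two additional orders save one factor of $n$, and the dependence on $n$ disappears exactly at order $k+l$. Since $r+2e\ge k+l$, a dense network of subpolynomial depth that applies a $w\times w$ matrix at each of its $n^r$ positions spends $n^{k+l-o(1)}$ operations at every order. This is the cost of attention itself.

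The results have limitations. The lower bound is a worst-case statement about equivariant networks, and it does not cover unique or random node identifiers. For $k\ge3$ it uses hypergraph inputs, so it does not settle order-$k$ Transformers applied to ordinary graphs. The upper bounds count channels and do not bound the size of the pointwise maps. Finally, we do not know whether the $n^{o(1)}$ gap for $k-e\ge4$ can be removed.

## A Appendix: Proofs

### A.1 Proof of Proposition 2 (Section 3.3)

**The map $\tau$.** Write each linear layer using the tensors $\mathbf D^\nu$, and fix a layer with input $\mathbf X$. If $\mathbf j$ violates an equality that $\nu$ imposes on its positions, then $\sum_{\mathbf i}\mathbf D^\nu_{\mathbf i,\mathbf j}\mathbf X_{\mathbf i}=0$. Otherwise this sum equals

$$P(\nu,\mathbf z)=\sum_{\mathbf i\in I(\nu,\mathbf z)}\mathbf X_{\mathbf i}.$$

Here $\mathbf z$ lists the values of $\mathbf j$ on the blocks that meet both $\mathbf i$ and $\mathbf j$. The set $I(\nu,\mathbf z)$ consists of the tuples that are constant on blocks and take the values $\mathbf z$ on these common blocks. Every node of $\mathbf z$ occurs in $\mathbf j$ and in every $\mathbf i\in I(\nu,\mathbf z)$.

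For shared $\mathbf z$, write $P=P_1+P_2$. The sum $P_1$ is over the key-side tuples $\mathbf i$. The sum $P_2$ is over the remaining tuples, all of which are query-side.

The input is $G$-invariant, hence so is every hidden tensor, even if the pointwise maps depend on orbits. Since $G$ preserves both sides, $P_1$ and $P_2$ depend only on the orbit of $\mathbf z$. Let $\tau(x,y)$ list these two vectors for each layer, each $\nu$, and each orbit of shared $\mathbf z$. This map is continuous.

Every shared tuple arises by selecting entries, with repetition, from an element of $V_1^{h_1}\times V_2^{h_2}$. As $h_1+h_2\le r$, the shared tuples of any given length at most $r$ form at most $r^ro_1o_2$ orbits. Each layer has at most $\mathrm b(2r)$ partitions, so $D\le CTw\,o_1o_2$.

**Cut and paste.** Suppose $\tau(x,y)=\tau(x',y')$. Denote the features on the inputs $\mathbf A(x,y)$, $\mathbf A(x',y')$ and $\mathbf A(x',y)$ by $\mathbf X$, $\mathbf X'$ and $\mathbf X''$, and denote the sums likewise. We prove by induction over layers that

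$$\mathbf X''=\mathbf X'\text{ on key-side tuples},\qquad \mathbf X''=\mathbf X\text{ on query-side tuples}. \tag{5}$$

At the input, an entry that depends on $x$ has $k>h_1$ distinct nodes of $V_1$, so it is not query-side. An entry that depends on $y$ has $l>h_2$ distinct nodes of $V_2$, so it is not key-side. Thus Eq. (5) holds initially, and pointwise maps preserve it.

Consider a linear layer whose input satisfies Eq. (5). For shared $\mathbf z$ we have $P_1''=P_1'$ and $P_2''=P_2$. Equality of the values of $\tau$ gives $P_1=P_1'$ and $P_2=P_2'$. Hence $P''=P'=P$ for shared $\mathbf z$.

Now let $\mathbf j$ be key-side, so that its $\mathbf z$ is key-side too. If $\mathbf z$ is not shared, it has more than $h_1$ distinct nodes of $V_1$. Then no tuple of $I(\nu,\mathbf z)$ is query-side, so all of them are key-side, and $P''=P'$. In either case $P''=P'$, so the outputs at $\mathbf j$ agree.

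Symmetrically, let $\mathbf j$ be query-side. Either $\mathbf z$ is shared or every tuple of $I(\nu,\mathbf z)$ is query-side, and in both cases $P''=P$. This proves Eq. (5). ∎

### A.2 Proof of Theorem 1 (Section 3.1)

We use the Borsuk–Ulam theorem: every continuous map $S^D\to\mathbb R^D$ takes equal values at some pair of antipodal points. It enters through the following lemma.

**Lemma 1.** *Let $D<N$ and let $g:[-1,1]^N\to\mathbb R^D$ be continuous. There is an $x$ with $g(x)=g(-x)$ such that all but at most $D$ coordinates of $x$ equal $\pm1$.*

*Proof.* For $z\in S^D$ let $P_z(t)=\sum_{i=0}^Dz_it^i$. This polynomial has at most $D$ roots, so the $(D+1)$-st smallest of $|P_z(1)|,\dots,|P_z(N)|$ is positive. That quantity is continuous in $z$, so it is at least some $\eta>0$ on the whole sphere.

Let $x_a(z)$ be $P_z(a)/\eta$ clipped to $[-1,1]$. The map $z\mapsto x(z)$ is continuous and odd, and at most $D$ of its coordinates differ from $\pm1$. Apply Borsuk–Ulam to $z\mapsto g(x(z))$. ∎

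Now we prove the theorem.

**Choice of keys.** We need vectors $u_a$ and a scale $\beta$ with

$$\beta\langle u_a,u_a\rangle\ \ge\ \max\{0,\beta\langle u_a,u_{a'}\rangle\}+(k+2)\ln n\qquad\text{for all }a\ne a'. \tag{6}$$

For large $n$ we have $4\le N\le n^k$.

For $d=7$, take $u_a=(\cos(2\pi a/N),\sin(2\pi a/N))$ and $\beta=n^{2k+1}$. Eq. (6) follows from $1-\cos(2\pi/N)\ge8/N^2$.

For the other variant, take $\beta=1$, $p=\lceil16k\ln n\rceil$, and independent uniform $u_a\in\{\pm1\}^p$. By Hoeffding's inequality, $\langle u_a,u_{a'}\rangle>p/2$ has probability at most $\exp(-p/8)\le n^{-2k}$. A union bound yields a choice with no such pair, and this choice satisfies Eq. (6).

**The head retrieves.** Let $\mathbf j\in J$ lie in class $a$. Some key of class $a$ exists, and it is disjoint from $\mathbf j$. By Eq. (6), all other keys, including the zero keys, receive total attention at most $n^k\cdot n^{-k-2}$. Therefore

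$$\big|\mathrm{Head}(\mathbf A(x,y))_{\mathbf j}-x_a\big|\le\frac1n,\qquad\Big|F(\mathbf A(x,y))-\sum_a\pi_a|x_a-y_a|\Big|\le\frac1n. \tag{7}$$

**The network does not.** Put $\Lambda=N/(2Co_1o_2)$. Since $k-h_1=l-h_2=e$, we have $N=\Theta(\min_i|U_i|^e)$. Proposition 1 gives $\Lambda=n^{e-\mathcal O(1/\log\log n)}$. If $k-e\le3$, then $h_2\le h_1\le3$ and $\Lambda=\Omega(n^e)$.

We may assume $Tw<\Lambda$, since otherwise the claims are trivial. Then $D<N$ and $2D/N\le Tw/\Lambda$. Apply Lemma 1 to $g(x)=\tau(x,x)$. As $\pi_a\le2/N$, we obtain an $x$ with

$$\tau(x,x)=\tau(-x,-x),\qquad\sum_a\pi_a|x_a|\ge1-\frac{2D}N\ge1-\frac{Tw}\Lambda .$$

By Proposition 2, the network has the same query-side features on $\mathbf A(x,x)$ and $\mathbf A(-x,x)$. Every $\mathbf j\in J$ is query-side. So is the empty tuple, which indexes a scalar output. Hence the relevant outputs of $f$ agree on these two inputs.

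By Eq. (7), the two values of $F$ differ by at least $2\sum_a\pi_a|x_a|-2/n$. The two outputs of the head differ by at least this much on average over $J$. By the triangle inequality, the error of $f$ on one of the two inputs is at least half of this amount. This proves (a) and (b). ∎

### A.3 Proof of Proposition 3 (Section 3.3)

Appendix A.1 uses continuity only to show that $\tau$ is continuous, so the rest of Proposition 2 still holds. Each coordinate of $\tau$ is now an integer of absolute value at most $2^bn^r$. Thus $\tau$ takes at most $\exp(\mathcal O(D(b+\log n)))$ values.

Suppose it takes fewer than $\exp(N/16)$ values. Then some fiber of $x\mapsto\tau(x,x)$ contains more than an $\exp(-N/16)$ fraction of $\{\pm1\}^N$. Fix $x$ in this fiber.

Since $\sum_a\pi_a^2\le2/N$, Hoeffding's inequality shows that at most an $\exp(-N/16)$ fraction of all $x'$ satisfy $\sum_{a:x'_a\ne x_a}\pi_a<1/4$. So the fiber contains an $x'$ for which this sum is at least $1/4$.

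The network has the same output on $\mathbf A(x,x)$ and $\mathbf A(x',x)$. By Eq. (7), the two values of $F$ differ by at least $1/2-2/n$. For large $n$ this contradicts error at most $1/5$. Hence $D(b+\log n)=\Omega(N)$, which gives the claim. ∎

### A.4 Proof of Theorem 2 (Section 4.1)

We use three lemmas. The first two are standard; see [21] for closely related moment encodings.

**Lemma 2.** *Let $\mathcal K$ be a compact space, and let $\alpha:\mathcal K\to\mathbb R^a$ and $\gamma:\mathcal K\to\mathbb R^b$ be continuous. If $\alpha(x)=\alpha(x')$ implies $\gamma(x)=\gamma(x')$, then $\gamma=\varphi\circ\alpha$ for some continuous $\varphi:\mathbb R^a\to\mathbb R^b$.*

*Proof.* The map $\alpha$ is a quotient map onto its compact image, so the induced function on that image is continuous. Extend it by Tietze's theorem. ∎

We apply Lemma 2 with $\mathcal K$ the set of inputs times the finite set of positions. It says that a pointwise map can compute any quantity that is continuous in the input and determined by the local features.

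**Lemma 3.** *For all $t,d\ge1$ there is a polynomial map $\psi:\mathbb R^d\to\mathbb R^{t(d+1)}$ that sends any $t$ distinct points to linearly independent vectors.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree less than $t$, and let $R=t(d+1)$. By interpolation, the evaluations at $t$ distinct points are independent functionals on $\mathcal P$.

Consider the triples consisting of distinct points $(p_1,\dots,p_t)$, a unit vector $c\in\mathbb R^t$, and a map $\psi\in\mathcal P^R$ with $\sum_ic_i\psi(p_i)=0$. They form a vector bundle of total dimension
$$(td+t-1)+R(\dim\mathcal P-1)=\dim\mathcal P^R-1 .$$
Its projection to $\mathcal P^R$ has measure zero. Any $\psi$ outside this projection works. ∎

**Lemma 4.** *Let $\mathbf Q$ and $\mathbf K$ have orders $l$ and $k$, have $\mathcal O(d)$ channels, and range over a compact set. Let $g$ be continuous with $\mathcal O(d)$ output channels. For every partition $\nu$, an order-$r$ network of constant depth and width $\mathcal O(d^2n^e)$ computes*
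$$\mathbf j\mapsto\sum_{\mathbf i}\mathbf D^\nu_{\mathbf i,\mathbf j}\,g(\mathbf Q_{\mathbf j},\mathbf K_{\mathbf i}).$$

*Proof.* Taking diagonals, permuting indices, summing over indices and broadcasting are equivariant linear maps, and so are available as layers. Tensors of different orders can be carried together by broadcasting them to order $r$.

Suppose $\nu$ has $c$ blocks meeting both $\mathbf i$ and $\mathbf j$, $a$ blocks inside $\mathbf i$, and $b$ blocks inside $\mathbf j$. Then $a+c\le k$ and $b+c\le l$. After taking diagonals, we must compute
$$S(\mathbf z,\mathbf v)=\sum_{\mathbf u\in[n]^a}g\big(Q(\mathbf z,\mathbf v),K(\mathbf z,\mathbf u)\big),\qquad\mathbf z\in[n]^c,\ \mathbf v\in[n]^b .$$

Split $\mathbf u=(\mathbf u',\mathbf u'')$ and $\mathbf v=(\mathbf v',\mathbf v'')$, where $\mathbf u''$ has length $\min(a,e)$ and $\mathbf v''$ has length $\min(b,e)$. The tuple $(\mathbf z,\mathbf u',\mathbf v')$ has length at most $r$. Indeed, its length is at most $k+l-2e$ if $a,b\ge e$, and at most $k$ otherwise.

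Pad queries and keys to a common dimension, and take $\psi$ from Lemma 3 with $t=2n^e$. A multiset of at most $n^e$ points is determined by the sum of its images under $\psi$.

1. Compute $\Sigma_K(\mathbf z,\mathbf u')=\sum_{\mathbf u''}\psi(K(\mathbf z,\mathbf u))$ and $\Sigma_Q(\mathbf z,\mathbf v')=\sum_{\mathbf v''}\psi(Q(\mathbf z,\mathbf v))$. Broadcast both to $(\mathbf z,\mathbf u',\mathbf v')$.

2. These sums determine a multiset of keys and a multiset of queries. By Lemma 2, a pointwise map computes
$$W(\mathbf z,\mathbf u',\mathbf v')=\sum_{\mathbf u'',\mathbf v''}\psi(Q(\mathbf z,\mathbf v))\otimes g\big(Q(\mathbf z,\mathbf v),K(\mathbf z,\mathbf u)\big).$$

3. Sum over $\mathbf u'$ to obtain $\sum_{\mathbf v''}\psi(Q(\mathbf z,\mathbf v))\otimes S(\mathbf z,\mathbf v)$. Broadcast this sum and $\Sigma_Q$ to $(\mathbf z,\mathbf v)$, alongside $Q(\mathbf z,\mathbf v)$.

4. For fixed $\mathbf z$, the value $S(\mathbf z,\mathbf v)$ depends on $\mathbf v$ only through its query $q$. Call this value $S_q$. The sum in step 3 is $\sum_qm_q\,\psi(q)\otimes S_q$, taken over the distinct queries of the block with their multiplicities $m_q$. The vector $\Sigma_Q$ determines these queries and multiplicities, and linear independence then determines each $S_q$. By Lemma 2, a pointwise map returns $S(\mathbf z,\mathbf v)$.

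A last linear layer writes $S$ on the tuples $\mathbf j$ that satisfy the equalities of $\nu$, and zero elsewhere. The widest tensor is $W$, with $\mathcal O(d^2n^e)$ channels. ∎

Now we prove the theorem. Compute all queries, keys and values by a linear layer, and append each value $V$ to its key. Apply Lemma 4 in parallel for every $h$, $\mu$ and $\nu$, with
$$g(Q,(K,V))=\sigma(Q,K)\,(V,1).$$
Each $\mathbf B^\mu$ is a linear combination of the $\mathbf D^\nu$, so a linear layer gives all numerators and denominators in Eq. (3).

At each position, a denominator is either always positive or always zero. The quotients are therefore continuous in the input, and Lemma 2 provides them pointwise. The MLP and its residual connection take two more layers. ∎

### A.5 Proof of Theorem 3 (Section 4.2)

Here $l=k$, so $e=\max\{0,k-\lfloor r/2\rfloor\}$. For $r<2k$ we have $k-e=\lfloor r/2\rfloor$, which is at most $3$ when $r\le7$.

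**Lower bound.** Let $F^\circ$ be the sum of Eq. (4) over all $\mathbf j\in[n]^k$, divided by $|J|$, with the head attending to all $\mathbf i\in[n]^k$. This is a multiset function of seven-dimensional entries. On $\mathcal X$ the additional keys are zero, so Eq. (7) and Theorem 1(b) hold for $F^\circ$ as well.

The entries occurring in $\mathcal X$ form a finite disjoint union of closed segments and one point. Choose a homeomorphism $\iota$ from this set onto a subset of $[-1,1]^d$. Extend $\iota$ and $\iota^{-1}$ continuously by Tietze's theorem, and apply them entrywise.

Then $F^\circ\circ\iota^{-1}$ is a multiset function in dimension $d$. A network that approximates it within $1/2$ yields one that approximates $F^\circ$ on $\mathcal X$ within $1/2$, by absorbing $\iota$ into $\varphi_0$. Hence $S(n)=\Omega(\Lambda)$.

**Upper bound.** We reduce an arbitrary multiset function $f$ to one pairwise sum, using shifted grids in the manner of Kolmogorov [22]. Fix $\varepsilon>0$, and put $m=n^k$ and $R=3(md+1)$. Choose $\eta>0$ so that changing every input coordinate by at most $R\eta$ changes $f$ by at most $\varepsilon$. For $\theta\in\mathbb Z_R$ let

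$$Z_\theta=\bigcup_{a\equiv\theta\ (\mathrm{mod}\ R)}[a\eta,(a+1)\eta],\qquad b_\theta(\xi)=\max\{0,\ 1-\mathrm{dist}(\xi,Z_\theta)/\eta\}.$$

For each real $\xi$, the value $b_\theta(\xi)$ is positive for at least one and at most three $\theta$. These $\theta$ are consecutive, hence distinct modulo $3$.

The closure of $(\mathbb R\setminus Z_\theta)^d$ is a union of disjoint closed cubes of side less than $R\eta$. Enumerate those that meet $[-1,1]^d$, and choose a continuous $\chi_\theta$ equal to $(m+1)^i$ on the $i$-th cube. Set

$$s_\theta=\sum_{\mathbf i}\sum_{c=1}^db_\theta(\mathbf A_{\mathbf i,c}),\qquad t_\theta=\sum_{\mathbf i}\chi_\theta(\mathbf A_{\mathbf i}).$$

If $s_\theta<1$, no input coordinate lies in $Z_\theta$. The base-$(m+1)$ digits of $t_\theta$ then count the entries in each cube. Only finitely many such values of $t_\theta$ occur. Choosing one input for each value and interpolating gives a continuous $f_\theta$ with $|f_\theta(t_\theta)-f(\mathbf A)|\le\varepsilon$ whenever $s_\theta<1$.

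At least one and at most $3md<R$ of the $s_\theta$ are positive. So some $\theta$ has $s_\theta=0<s_{\theta-1}$. The weights $\lambda_\theta=s_{\theta-1}\max\{0,1-s_\theta\}$ therefore have positive sum, and

$$\tilde f=\frac{\sum_\theta\lambda_\theta f_\theta(t_\theta)}{\sum_\theta\lambda_\theta}$$

is within $\varepsilon$ of $f$ everywhere.

To compute $\tilde f$, define $g$ with two channels for each $c\in[d]$ and $\rho\in\mathbb Z_3$:

$$g(Q,K)_{c,\rho}=\sum_{\theta\equiv\rho\ (\mathrm{mod}\ 3)}b_{\theta-1}(Q_c)\Big(\sum_{c'=1}^db_\theta(K_{c'}),\ \chi_\theta(K)\Big).$$

At most one $\theta$ contributes to each pair of channels. Consequently $\mathbf A_{\mathbf j}$ and $\sum_{\mathbf i}g(\mathbf A_{\mathbf j},\mathbf A_{\mathbf i})$ determine $(s_\theta,t_\theta)$ for every $\theta$ such that $b_{\theta-1}(\mathbf A_{\mathbf j,c})>0$ for some $c$.

Lemma 4, with $\nu$ the partition into singletons, computes this sum at constant depth and width $\mathcal O(d^2n^e)$. By Lemma 2, a pointwise map then computes

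$$\sum_{c,\theta}b_{\theta-1}(\mathbf A_{\mathbf j,c})\,\max\{0,1-s_\theta\}\,\big(f_\theta(t_\theta),\,1\big).$$

Summing over $\mathbf j$ gives the numerator and denominator of $\tilde f$, and a final pointwise map divides them. Neither the depth nor the width depends on $f$ or $\varepsilon$. ∎
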